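\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ffit}{\mathcal{F}_{\mathrm{fit}}}
\newcommand{\Flearn}{\mathcal{F}_{\mathrm{learn}}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Short Proofs for Doubly Robust Deep Kernel Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the uniform finite-sample bound of \citet{leman2026} for the criterion that trains a doubly robust deep kernel test. The proof replaces the two fitted nuisances one at a time, propensity first. The first replacement needs only the triangle inequality. It also fixes the direction in which the variance is measured, so the second needs only Pythagoras' theorem. The sampling error is controlled by the scalar Hoeffding lemma, with no bias calculation. Under the original assumptions, we obtain the full bound with explicit constants and with the propensity error measured in $L^1$ rather than $L^2$. We also shorten the proof that the held-out test is valid, and remove one of its hypotheses.
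\end{abstract}

\section{Introduction}

Two interventions can be compared through the kernel mean embeddings of the outcome laws they induce \citep{muandet2021}. With observational data, the difference of the embeddings is estimated from two nuisance models, one for treatment assignment and one for the outcome \citep{martinez2023,zenati2025}. The DR-KTE-Deep test of \citet{leman2026} also learns the kernel, by maximising an estimated signal-to-noise ratio.

Their main finite-sample result (Theorem~4.4) bounds the error of this estimated ratio uniformly over the kernel class. The bound is linear in the propensity error and quadratic in the outcome-model error. The difficulty lies in the denominator, which involves the variance of a Hilbert-valued score projected on its own mean. Nuisance errors move both the score and the direction of projection, and the original proof expands the variance in all these perturbations at once.

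This expansion can be avoided. Since the bound is only linear in the propensity error, a crude estimate suffices to replace the fitted propensity by the true one. After that replacement, the mean of the score is correct whatever the outcome model. The direction no longer moves, and the remaining perturbation is orthogonal to the oracle score.

Our contributions are: (i) we prove the uniform bound in three elementary steps, without the doubly robust product identity, McDiarmid's inequality or covariance operators; (ii) we obtain explicit constants and a weaker norm for the propensity error; and (iii) we prove the other main-text theorem of \citet{leman2026}, held-out null validity (Theorem~4.3), by checking three moments of one scalar variable.

Section~\ref{sec:related} places the argument in the literature. Section~\ref{sec:test} recalls the test, and Section~\ref{sec:learning} states the two theorems. Section~\ref{sec:discussion} compares the proofs with the original ones. All proofs are in Appendix~\ref{app:proofs}.

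\section{Related Work}\label{sec:related}

Uniform convergence of a kernel-selection criterion is studied by \citet{gretton2012} for kernel mixtures and by \citet{liu2020} for deep kernels. In causal problems, \citet{zenati2026} bound a criterion for learning witness locations, with a remainder linear in both nuisance errors. The closest work is \citet{leman2026}, to whom both theorems below are due; we know of no other proof of either. We keep their envelope bound and their Lipschitz treatment of the ratio, as well as the parameter net that they take from \citet{liu2020}.

The tools in our argument are classical. With a known propensity, an incorrect outcome model adds an orthogonal term to the augmented inverse-propensity score \citep{robins1994}; see \citet[Theorem~2]{dudik2011} for an explicit variance formula. \citet{leman2026} record the resulting identity as a special case of their general perturbation lemma. Our observation is that this special case already implies the general bound. The use of Jensen's inequality to combine exponential moments of dependent averages comes from \citet[Section~5]{hoeffding1963}.

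Several works reduce a kernel statistic to a scalar one. \citet{kubler2022} read the two-sample power criterion as the signal-to-noise ratio of a witness function. \citet{kim2024} and \citet{shekhar2022} analyse cross statistics by conditioning on half of the sample, and \citet{martinez2023} bring this construction to treatment effects. For null validity, \citet{leman2026} apply the conditioning argument to an auxiliary centred statistic. We apply it to the statistic that is actually computed.

\section{Doubly Robust Kernel Test}\label{sec:test}

\paragraph{Problem Setting.}
The setting is that of \citet{leman2026}. An observation $O=(X,A,Y)\sim\PP_0$ consists of a covariate, a treatment and an outcome, each in a standard Borel space. We denote expectation under $\PP_0$ by $\E_0$ and the law of $X$ by $\PP_X$. Given $X=x$, the treatment has density $\pi_0(\cdot\mid x)$ with respect to a $\sigma$-finite measure $\rho$. Two interventions have densities $\pi$ and $\pi'$, and $r(a,x):=\pi(a\mid x)-\pi'(a\mid x)$. Thus $\int|r(a,x)|\rho(\diff a)\le2$. Any expression with a factor $r$ is read as zero where $r=0$.

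\begin{assum}[Identification]\label{as:id}
We have $Y=F(A,X,U)$ almost surely, where $F$ is jointly measurable and $U$ is a standard Borel variable independent of $A$ given $X$. Outside a $\PP_X\otimes\rho$-null set, $\pi+\pi'>0$ implies $\pi_0>0$.
\end{assum}

The outcome under $p\in\{\pi,\pi'\}$ is $Y^p:=F(A^p,X,U)$, where, given $X$, the treatment $A^p$ has density $p(\cdot\mid X)$ and is independent of $U$. The null hypothesis $H_0$ is that $Y^\pi$ and $Y^{\pi'}$ have the same law.

\paragraph{Kernel Formulation.}
For $\theta\in\Theta\subseteq\mathbb R^{d_\Theta}$, the outcome kernel $k_\theta$ has a separable reproducing kernel Hilbert space $\cH_\theta$ and a strongly measurable feature map $\varphi_\theta(y)=k_\theta(y,\cdot)$. Let $Q(\cdot\mid a,x)$ be the law of $F(a,x,U)$ when $U$ follows its conditional law given $X=x$. The embedding contrast and the conditional outcome embedding are
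\[
\Delta_\theta:=\E\varphi_\theta(Y^\pi)-\E\varphi_\theta(Y^{\pi'}),
\qquad
\mu_\theta(a,x):=\int\varphi_\theta(y)\,Q(\diff y\mid a,x).
\]

\paragraph{Doubly Robust Representation.}
A propensity model $e$ and an outcome model $\psi$ define the score
\begin{equation}\label{eq:score}
g_\theta(O;e,\psi):=\frac{r(A,X)}{e(A\mid X)}\{\varphi_\theta(Y)-\psi(A,X)\}+\int r(a,X)\psi(a,X)\rho(\diff a).
\end{equation}
The oracle score is $g_\theta:=g_\theta(\cdot\,;\pi_0,\mu_\theta)$. Estimates $\hat\pi_0$ and $\hat\mu_\theta$ give the fitted score $\widetilde g_\theta:=g_\theta(\cdot\,;\hat\pi_0,\hat\mu_\theta)$.

\paragraph{Test Statistic.}
Take $2m$ independent draws from $\PP_0$, independent of the fitted nuisances, and let $\PP_1$ and $\PP_2$ be the empirical laws of the two halves. Write $\PP_\ell\phi:=\int\phi\diff\PP_\ell$ for $\ell\in\{0,1,2\}$. The first half defines a scalar function, whose mean and variance are computed on the second:
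\begin{equation}\label{eq:estimators}
\hat f_\theta(o):=\langle\PP_1\widetilde g_\theta,\widetilde g_\theta(o)\rangle,
\qquad
\widehat D^{\mathrm{cross}}_\theta:=\PP_2\hat f_\theta,
\qquad
\hat s_\theta^2:=\PP_2\hat f_\theta^2-(\PP_2\hat f_\theta)^2.
\end{equation}
The statistic is $T_\theta:=\sqrt m\,\widehat D^{\mathrm{cross}}_\theta/\hat s_\theta$, or zero if $\hat s_\theta=0$. The level-$\alpha$ test rejects when $T_\theta>\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal distribution function.

\section{Guarantees for Learned Kernels}\label{sec:learning}

\paragraph{Learning Objective.}
Put $D_\theta:=\|\Delta_\theta\|^2$ and $s_\theta^2:=\operatorname{Var}_{\PP_0}\langle\Delta_\theta,g_\theta(O)\rangle$. For $\lambda>0$, the training criterion and its population target are
\[
\widehat J^{\mathrm{DR}}_{\lambda,\theta}:=\frac{\widehat D^{\mathrm{cross}}_\theta}{\sqrt{\hat s_\theta^2+\lambda}},
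\qquad
J_{\lambda,\theta}:=\frac{D_\theta}{\sqrt{s_\theta^2+\lambda}}.
\]

\paragraph{Uniform Control of the Learning Criterion.}
Let $\Ffit$ be generated by the $n$ observations and the randomness from which the nuisances are fitted. The two halves are independent of $\Ffit$. The following conditions are those of \citet{leman2026}, with their constant $A$ renamed $A_\pi$.

\begin{assum}[Selection regularity]\label{as:sel}
$\Theta$ is a compact subset of a Euclidean ball of radius $R_\Theta$. For fixed finite constants $\kappa>0$, $W$, $A_\pi$, $B_\mu$ and $L$, almost every realisation of the fit satisfies:
\begin{enumerate}
\item $k_\theta(y,y)\le\kappa$ for all $\theta$ and $y$.
\item On $\{r\ne0\}$, outside one $\PP_X\otimes\rho$-null set, $\pi_0$ and $\hat\pi_0$ are positive and
\[
|r|/\pi_0\le W,\qquad|\pi_0/\hat\pi_0-1|\le A_\pi,\qquad\sup_{\theta\in\Theta}\|\hat\mu_\theta\|\le B_\mu.
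\]
\item Each $\hat\mu_\theta$ and $\widetilde g_\theta$ is strongly measurable. The function $\widetilde h_\theta(o,o'):=\langle\widetilde g_\theta(o),\widetilde g_\theta(o')\rangle$ is jointly measurable, and is $L$-Lipschitz in $\theta$ for $\PP_0^2$-almost every $(o,o')$.
\end{enumerate}
\end{assum}

The nuisance errors are measured against $\omega(\diff a,\diff x):=|r(a,x)|\rho(\diff a)\PP_X(\diff x)$:
\[
\bar\epsilon_{\pi,n}:=\int\Bigl|\frac{\pi_0}{\hat\pi_0}-1\Bigr|\diff\omega,
\qquad
\epsilon_{\pi,n}^2:=\int\Bigl(\frac{\pi_0}{\hat\pi_0}-1\Bigr)^2\diff\omega,
\qquad
\epsilon_{\mu,n}^2:=\sup_{\theta\in\Theta}\int\|\hat\mu_\theta-\mu_\theta\|^2\diff\omega.
\]
The last two are the errors of \citet{leman2026}; as in that paper, $\epsilon_{\mu,n}$ is taken to be $\Ffit$-measurable. Since $\omega$ has mass at most two, $\bar\epsilon_{\pi,n}\le\sqrt2\,\epsilon_{\pi,n}$.

\begin{thm}[Uniform learning criterion]\label{thm:uniform}
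Suppose Assumptions~\ref{as:id} and~\ref{as:sel} hold. For $\lambda_0>0$ and $\eta\in(0,1)$, set
\begin{gather*}
G:=2\max\{\sqrt\kappa,B_\mu\}\{W(1+A_\pi)+1\},
\qquad
C_0:=G^2\lambda_0^{-1/2}+G^6\lambda_0^{-3/2},\\
\Lambda:=d_\Theta\log(1+2R_\Theta\sqrt m)+\log(2/\eta).
\end{gather*}
Then, on an event of probability at least $1-\eta$ given $\Ffit$,
\begin{equation}\label{eq:main}
\sup_{\lambda\ge\lambda_0}\sup_{\theta\in\Theta}
\bigl|\widehat J^{\mathrm{DR}}_{\lambda,\theta}-J_{\lambda,\theta}\bigr|
\le C_0\left\{5\sqrt{\frac{2\Lambda}{m}}+\frac{6L}{G^2\sqrt m}+6\bar\epsilon_{\pi,n}+\frac{W}{G^2}\epsilon_{\mu,n}^2\right\}.
\end{equation}
Suppose further that three independent folds serve cyclically as fitting sample, first half and second half, with the same constants in Assumption~\ref{as:sel}. Then, with unconditional probability at least $1-3\eta$, the mean of the three criteria satisfies \eqref{eq:main} with the last two terms replaced by their means over the rotations.
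\end{thm}

Appendix~\ref{app:uniform} contains the proof. The right-hand side of \eqref{eq:main} is at most
\[
C\left\{\frac{\sqrt{d_\Theta\log(1+2R_\Theta\sqrt m)+\log(4/\eta)}+1}{\sqrt m}+\epsilon_{\pi,n}\epsilon_{\mu,n}+\epsilon_{\pi,n}+\epsilon_{\mu,n}^2\right\},
\]
with $C$ depending only on $(\kappa,W,A_\pi,B_\mu,L,\lambda_0)$. This is the bound of \citet[Theorem~4.4]{leman2026}, so their theorem follows in full. The absence of the product term from \eqref{eq:main} does not improve the rate, because $\epsilon_{\mu,n}$ is bounded.

\paragraph{Held-Out Testing.}
Let $\Flearn$ be generated by everything used to fit the nuisances and choose $\hat\theta$. The two halves are now fresh test data, independent of $\Flearn$. Let $\mathcal G_m$ be generated by $\Flearn$ and the first half. With $O\sim\PP_0$ independent of $\mathcal G_m$, define
\begin{alignat*}{2}
b&:=\E[\widetilde g_{\hat\theta}(O)\mid\Flearn],
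&\qquad \xi&:=\widetilde g_{\hat\theta}-b,\\
K^4&:=\E[\|\xi(O)\|^4\mid\Flearn],
&\qquad v&:=\E[\langle\PP_1\xi,\xi(O)\rangle^2\mid\mathcal G_m].
\end{alignat*}

\begin{assum}[Held-out regularity]\label{as:test}
The score $\widetilde g_{\hat\theta}$ is strongly measurable and conditionally Bochner integrable. Under $H_0$, as $m\to\infty$:
\begin{enumerate}
\item $K=O_{\PP}(1)$.
\item $\PP(v>0)\to1$ and $(mv)^{-1}=O_{\PP}(1)$, the inverse being read as zero when $v=0$.
\item $\sqrt m\,\|b\|=o_{\PP}(1)$.
\end{enumerate}
\end{assum}

\begin{thm}[Held-out null validity]\label{thm:null}
Under $H_0$ and Assumption~\ref{as:test},
\[
\sup_{t\in\mathbb R}\bigl|\PP(T_{\hat\theta}\le t\mid\Flearn)-\Phi(t)\bigr|\xrightarrow{\PP}0.
\]
In particular, $T_{\hat\theta}\xrightarrow{d}\mathcal N(0,1)$, and the rejection probability tends to $\alpha$ for each $\alpha\in(0,1)$.
\end{thm}

Appendix~\ref{app:null} contains the proof. \citet[Theorem~4.3]{leman2026} reach the same conclusion under the additional hypothesis $\E[\langle\PP_1\xi,\xi(O)\rangle^4\mid\mathcal G_m]/(mv^2)=o_{\PP}(1)$.

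\section{Discussion}\label{sec:discussion}

Table~\ref{tab:comparison} lists the parts of the original proofs that have been replaced. The largest saving comes from the order of the nuisance replacements. While the propensity is wrong, a change in the outcome model shifts the mean of the score and is in general correlated with the score. Once the propensity is right, both effects vanish exactly.

We leave the test itself unchanged and report no experiments. Like the original result, Theorem~\ref{thm:uniform} provides neither rates for particular nuisance learners nor a guarantee that training finds a global maximiser.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.14\linewidth}p{0.45\linewidth}p{0.34\linewidth}@{}}
\toprule
Component & \citet{leman2026} & This paper\\
\midrule
Sampling error & Two applications of McDiarmid's inequality, and a covariance-operator calculation for the bias of $\hat s_\theta^2$ & One exponential-moment bound, from Hoeffding's lemma and convexity\\
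\addlinespace
Nuisance error & A three-term score decomposition with three $L^2$ bounds, the product bias identity, and a variance expansion with four cross terms and a quadratic remainder & One $L^1$ bound and one orthogonality relation\\
\addlinespace
Null validity & A limit theorem for an auxiliary statistic, comparison of numerators and of denominators, and a smoothing inequality & A limit theorem for $T_{\hat\theta}$ itself, from three moment bounds\\
\bottomrule
\end{tabular}
\caption{Differences between the proofs. The envelope, the parameter net and the Lipschitz bound for the ratio are common to both.}
\label{tab:comparison}
\end{table}

\section*{AI Use Statement}
An AI system produced the text and proofs of this paper. The proofs have not been formally verified.

\appendix

\section{Theoretical Results and Proofs}\label{app:proofs}

Appendix~\ref{app:mean} checks the standard fact that the oracle score has mean $\Delta_\theta$. Appendices~\ref{app:uniform} and~\ref{app:null} prove the two theorems and are independent of each other. No result of \citet{leman2026} is used.

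\subsection{Observed-Data Representation}\label{app:mean}

Suppose Assumptions~\ref{as:id} and~\ref{as:sel} hold, so that $\varphi_\theta$ and $r/\pi_0$ are bounded. Both $A$ and $A^p$ are independent of $U$ given $X$. Hence $Q$ is a conditional law of $Y$ given $(A,X)$, and also of $Y^p$ given $(A^p,X)$. The first fact shows that $\varphi_\theta(Y)-\mu_\theta(A,X)$ has mean zero given $(A,X)$. The second gives the g-formula $\E\varphi_\theta(Y^p)=\E_0\int p(a\mid X)\mu_\theta(a,X)\rho(\diff a)$ of \citet{robins1986}. Therefore
\begin{equation}\label{eq:oracle}
\E_0[g_\theta(O)\mid A,X]=\int r(a,X)\mu_\theta(a,X)\rho(\diff a),
\qquad
\PP_0g_\theta=\Delta_\theta.
\end{equation}

\subsection{Uniform Control of the Learning Criterion}\label{app:uniform}

We use Hoeffding's lemma \citep{hoeffding1963}: a random variable $Z\in[-1,1]$ satisfies $\E e^{t(Z-\E Z)}\le e^{t^2/2}$ for all real $t$. By independence and $e^{|z|}\le e^z+e^{-z}$, any fixed measurable $\phi$ with $|\phi|\le1$ then satisfies
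\begin{equation}\label{eq:hoeffding}
\E\exp\{t|(\PP_\ell-\PP_0)\phi|\}\le2e^{t^2/(2m)},
\qquad t>0,\quad\ell\in\{1,2\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Condition on $\Ffit$. We omit $\theta$ when it is fixed, and write $q:=r/\pi_0$, so that $\E_0[|q|\phi]=\int\phi\diff\omega$ for nonnegative functions $\phi$ of $(A,X)$. Between the fitted and oracle scores we place
\[
g^\circ:=g(\cdot\,;\pi_0,\hat\mu).
\]

\medskip\noindent\textbf{Reduction to two moments.}
On $\{r\ne0\}$, the norms of $\varphi$, $\mu$ and $\hat\mu$ are at most $\max\{\sqrt\kappa,B_\mu\}$, and both $|r|/\pi_0$ and $|r|/\hat\pi_0$ are at most $W(1+A_\pi)$. By \eqref{eq:score}, outside one null set and for every $\theta$, the scores $\widetilde g$, $g^\circ$ and $g$ have norm at most $G$, as does $\varphi(Y)-\hat\mu(A,X)$ when $r(A,X)\ne0$.

Divide all Hilbert norms by $G$, and divide $\lambda$ and $\lambda_0$ by $G^4$. This leaves both criteria unchanged and divides $L$ and $\epsilon_{\mu,n}^2$ by $G^2$. We may therefore take $G=1$.

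The function $\hat f$ of \eqref{eq:estimators} and the functions
\[
\widetilde f:=\langle\PP_0\widetilde g,\widetilde g\rangle,
\qquad
f^\circ:=\langle\PP_0g^\circ,g^\circ\rangle,
\qquad
f:=\langle\PP_0g,g\rangle
\]
now take values in $[-1,1]$. Put $M_\ell(\phi):=(\PP_\ell\phi,\PP_\ell\phi^2)\in\mathbb R^2$, and let $|\cdot|_1$ be the sum of the absolute coordinates. If $|\phi|,|\phi'|\le1$, then $|\phi^2-\phi'^2|\le2|\phi-\phi'|$, so
\begin{equation}\label{eq:moments}
|M_\ell(\phi)-M_\ell(\phi')|_1\le3\,\PP_\ell|\phi-\phi'|.
\end{equation}
By \eqref{eq:estimators} and \eqref{eq:oracle},
\[
\widehat J^{\mathrm{DR}}_{\lambda,\theta}=\Psi(M_2(\hat f)),
\qquad
J_{\lambda,\theta}=\Psi(M_0(f)),
\qquad
\Psi(z_1,z_2):=\frac{z_1}{\sqrt{z_2-z_1^2+\lambda}}.
\]
Both arguments lie in the convex set $\{z_1^2\le z_2\le1\}$. On this set, each entry of
\[
\nabla\Psi=(z_2-z_1^2+\lambda)^{-3/2}\,(z_2+\lambda,\,-z_1/2)
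\]
has absolute value at most $(1+\lambda)\lambda^{-3/2}\le C_0$. Hence, for all $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:chain}
\frac{|\widehat J^{\mathrm{DR}}_{\lambda,\theta}-J_{\lambda,\theta}|}{C_0}
\le|M_2(\hat f)-M_0(\widetilde f)|_1+|M_0(\widetilde f)-M_0(f^\circ)|_1+|M_0(f^\circ)-M_0(f)|_1.
\end{equation}
We bound the three terms in turn.

\medskip\noindent\textbf{Step 1: sampling.}
Call the first term $S_\theta$. We have $\hat f(o)=\PP_1\widetilde h(\cdot,o)$ and $\widetilde f(o)=\PP_0\widetilde h(\cdot,o)$. Inserting $M_0(\hat f)$ and using \eqref{eq:moments} gives
\[
\frac{S_\theta}{5}\le\frac15|(\PP_2-\PP_0)\hat f|+\frac15|(\PP_2-\PP_0)\hat f^2|+\frac35\int|(\PP_1-\PP_0)\widetilde h(\cdot,o)|\,\PP_0(\diff o).
\]
The right-hand side is a weighted average of variables that each satisfy \eqref{eq:hoeffding}; for the first two, condition on the first half, which fixes $\hat f$. Jensen's inequality thus gives $\E e^{tS_\theta/5}\le2e^{t^2/(2m)}$. For $\tau>0$, Markov's inequality with $t=m\tau$ yields
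\[
\PP(S_\theta>5\tau)\le2e^{-m\tau^2/2}.
\]

Each pair with one observation from each half has law $\PP_0^2$. So, almost surely, $\theta\mapsto\hat f_\theta(o)$ is $L$-Lipschitz at every point $o$ of the second half. By Fubini's theorem, $\theta\mapsto\widetilde f_\theta(o)$ is $L$-Lipschitz for $\PP_0$-almost every $o$. By \eqref{eq:moments}, $S_\theta$ is therefore almost surely $6L$-Lipschitz.

A maximal $m^{-1/2}$-separated subset of $\Theta$ is an $m^{-1/2}$-net, and comparing volumes shows that it has at most $(1+2R_\Theta\sqrt m)^{d_\Theta}$ points. A union bound over it with $\tau=\sqrt{2\Lambda/m}$ gives, with probability at least $1-\eta$,
\begin{equation}\label{eq:step1}
\sup_{\theta\in\Theta}S_\theta\le5\sqrt{2\Lambda/m}+6L/\sqrt m.
\end{equation}

\medskip\noindent\textbf{Step 2: propensity.}
The scores $\widetilde g$ and $g^\circ$ share their outcome model, so
\begin{equation}\label{eq:propensity}
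\widetilde g-g^\circ=q\Bigl(\frac{\pi_0}{\hat\pi_0}-1\Bigr)\{\varphi(Y)-\hat\mu(A,X)\}.
\end{equation}
Hence $\PP_0\|\widetilde g-g^\circ\|\le\bar\epsilon_{\pi,n}$. Both scores have norm at most one, so $|\widetilde f-f^\circ|\le\PP_0\|\widetilde g-g^\circ\|+\|\widetilde g-g^\circ\|$. By \eqref{eq:moments},
\begin{equation}\label{eq:step2}
|M_0(\widetilde f)-M_0(f^\circ)|_1\le6\bar\epsilon_{\pi,n}.
\end{equation}

\medskip\noindent\textbf{Step 3: outcome model.}
Let $H:=q\,(\hat\mu-\mu)$, a function of $(A,X)$. Since $q\pi_0=r$ almost everywhere, we have $\E_0[H\mid X]=\int r(a,X)(\hat\mu-\mu)(a,X)\rho(\diff a)$, and \eqref{eq:score} gives
\[
g-g^\circ=H-\E_0[H\mid X].
\]
Thus $\PP_0g^\circ=\PP_0g=\Delta$, and $f^\circ=f-u$ with $u:=\langle\Delta,H-\E_0[H\mid X]\rangle$. The variable $u$ is a function of $(A,X)$ with $\E_0[u\mid X]=0$, whereas $\E_0[f\mid A,X]$ depends only on $X$, by \eqref{eq:oracle}. It follows that $\PP_0u=0$ and $\PP_0(fu)=0$. Therefore
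\begin{equation}\label{eq:step3}
|M_0(f^\circ)-M_0(f)|_1=\PP_0u^2\le\E_0\langle\Delta,H\rangle^2\le\E_0\|H\|^2\le W\epsilon_{\mu,n}^2.
\end{equation}
The inequalities use, in order, that conditional centring reduces second moments, that $\|\Delta\|\le1$, and that $q^2\le W|q|$.

\medskip\noindent\textbf{Conclusion.}
The bounds \eqref{eq:step2} and \eqref{eq:step3} hold for every $\theta$ and do not involve the two halves. Substituting them and \eqref{eq:step1} into \eqref{eq:chain} proves \eqref{eq:main}.

With three rotations, each instance of \eqref{eq:main} fails with conditional, and hence unconditional, probability at most $\eta$. All three hold with probability at least $1-3\eta$, and averaging them proves the last claim.
\end{proof}

\begin{rem}[Double robustness]
The proof does not need the product bound on the bias, but that bound is easily recovered. By Step~3, $\PP_0\widetilde g-\Delta=\PP_0(\widetilde g-g^\circ)$. Conditioning \eqref{eq:propensity} on $(A,X)$ replaces $\varphi(Y)$ by $\mu(A,X)$, and Cauchy--Schwarz in $L^2(\omega)$ then gives $\|\PP_0\widetilde g-\Delta\|\le\epsilon_{\pi,n}\epsilon_{\mu,n}$.
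\end{rem}

\subsection{Held-Out Null Validity}\label{app:null}

We first record the usual limit theorem for Student's statistic, in a form suited to conditioning. It rests on Lyapunov's theorem: standardised sums of $m$ independent and identically distributed (i.i.d.) variables, whose law may vary along the sequence, converge in law to $\mathcal N(0,1)$ if their kurtosis is $o(m)$.

\begin{lem}[Student statistics]\label{lem:student}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $Z_1,\dots,Z_m$ be i.i.d.\ with mean $\beta$ and variance $\sigma^2\in(0,\infty)$. Let $T:=\sqrt m\,\bar Z/\hat\sigma$, where $\hat\sigma^2:=m^{-1}\sum_j(Z_j-\bar Z)^2$ and $T:=0$ if $\hat\sigma=0$. If
\begin{equation}\label{eq:student}
\frac{\sqrt m\,|\beta|}{\sigma}+\frac{\E(Z_1-\beta)^4}{m\sigma^4}\le\delta,
\end{equation}
then $\sup_t|\PP(T\le t)-\Phi(t)|\le\varepsilon$.
\end{lem}

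\begin{proof}
It suffices to show that the supremum tends to zero along any sequence for which the left-hand side of \eqref{eq:student} does. Kurtosis is at least one, so $m\to\infty$. Rescale so that $\sigma=1$. Lyapunov's theorem gives $\sqrt m(\bar Z-\beta)\xrightarrow{d}\mathcal N(0,1)$, and Chebyshev's inequality gives $m^{-1}\sum_j(Z_j-\beta)^2\xrightarrow{\PP}1$. Hence $\hat\sigma\xrightarrow{\PP}1$. Since $\sqrt m\beta\to0$, Slutsky's theorem gives $T\xrightarrow{d}\mathcal N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Put $w:=\sqrt m\,\PP_1\widetilde g_{\hat\theta}=\sqrt m\,\PP_1\xi+\sqrt m\,b$. The terms of $\PP_1\xi$ are conditionally independent and centred, so $\E[\|w\|^2\mid\Flearn]\le K^2+m\|b\|^2$. Conditional Markov's inequality gives $\|w\|=O_{\PP}(1)$.

By scale invariance, $T_{\hat\theta}$ is the Student statistic of the variables $Z_j:=\langle w,\widetilde g_{\hat\theta}(O_j)\rangle$, with $O_j$ in the second half. Given $\mathcal G_m$, these are i.i.d.\ with mean $\beta=\langle w,b\rangle$, and $Z_j-\beta=\langle w,\xi(O_j)\rangle$. Write $\sigma^2$ for their conditional variance. On $\{K<\infty\}$, whose probability tends to one,
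\[
\sqrt m\,|\beta|\le\|w\|\sqrt m\,\|b\|,
\qquad
\E[(Z_j-\beta)^4\mid\mathcal G_m]\le\|w\|^4K^4,
\qquad
\sigma\ge\sqrt{mv}-\sqrt m\,\|b\|K.
\]
The first two bounds are Cauchy--Schwarz, and the third is the triangle inequality in conditional $L^2$. By Assumption~\ref{as:test}, the first bound is $o_{\PP}(1)$ and the second is $O_{\PP}(1)$. The third shows that $\sigma\ge\frac12\sqrt{mv}>0$ with probability tending to one, so $\sigma^{-1}=O_{\PP}(1)$.

The left-hand side of \eqref{eq:student}, computed given $\mathcal G_m$, is thus $o_{\PP}(1)$. By Lemma~\ref{lem:student},
\[
\gamma_m:=\sup_t|\PP(T_{\hat\theta}\le t\mid\mathcal G_m)-\Phi(t)|\xrightarrow{\PP}0.
\]
Since $\gamma_m\le1$ and $\Flearn\subseteq\mathcal G_m$, the tower property gives
\[
\E\sup_t|\PP(T_{\hat\theta}\le t\mid\Flearn)-\Phi(t)|\le\E\gamma_m\to0.
\]
This proves the conditional limit, the unconditional limit and the statement about the level.
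\end{proof}

\end{document}
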